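\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lt}{\lambda^{tot}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Collision-Free Multiple Access Without Common Information:
When Full Throughput and Linear Delay Are Achievable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ users that share a collision channel and have Bernoulli
arrivals of unknown rates. When all users receive the same noiseless feedback,
the CIMA protocol of Ouyang and Teneketzis never collides, stabilizes every
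total load $\lt<1$, and has long-run average delay at most $2N/(1-\lt)$. The
objective is to determine how far the assumption of common feedback can be
weakened. We let each user receive its own output of a known finite memoryless
feedback channel. Dummy packets are allowed, and collisions must have
probability zero.

We prove the following:
(i) a collision-free protocol with full throughput exists if and only if the
feedback channel is connected and has no obstruction, a combinatorial object
that we define, and in that case CIMA's delay bound is achievable as well;
(ii) an obstruction limits the guaranteed throughput of every collision-free
protocol to $1/2$;
(iii) already for six users, it is undecidable which of these two cases holds.
We make the criterion explicit for two classes of feedback channels. Both
classes contain channels that give the users no common information and still
allow all three guarantees of CIMA.
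\end{abstract}

\section{Introduction}

Users that share a channel can avoid collisions by following a fixed schedule,
and they can serve unknown traffic by adapting the schedule. Doing both is
harder, because a user may take over a slot only when it is certain that nobody
else will use it. The Common Information-Based Multiple Access (CIMA) protocol
of Ouyang and Teneketzis \cite{OT} gets this certainty from feedback that is
identical at all users. Everybody computes the same upper bounds on the queues
and selects the same transmitter. CIMA is collision-free, achieves full
throughput, and has delay at most $2N/(1-\lt)$ for $N$ users at total load
$\lt$.

We consider the same queueing system when the users do not observe the same
thing. A user may miss the feedback, misread it, or hear only some of the other
users. We model this by an arbitrary finite memoryless channel $W$ from the
outcome of a slot to the users' observations, and we ask for which $W$ the three
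guarantees of CIMA can be kept by some protocol.

An example shows what the answer can look like. Suppose that a signal equals $1$
in a busy slot and $0$ in an idle slot, that Gaussian noise is added to it, and
that each user learns only whether the result exceeds its own threshold. No user
is ever certain about a slot that it only listens to. If the thresholds are
distinct, no nonconstant function of a slot's feedback can be computed by two
users. Nevertheless, all three guarantees can be kept if the thresholds differ
by less than $1$, however large the noise is. If two thresholds differ by $1$ or
more, no collision-free protocol guarantees throughput above $1/2$.

In this paper, we give a necessary and sufficient condition that applies to
every $W$. We then show that the condition cannot be replaced by any test that
an algorithm could carry out. For every set of Wang tiles, we construct a
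six-user feedback channel on which the guarantees of CIMA can be kept if and
only if the tiles do not tile the plane.

\subsection*{Related Work}

Mohan et al.\ \cite{Mohan} studied delay-optimal polling based on information
that is common to all nodes, and discussed sensing errors and hidden nodes as
extensions of their protocol. Common feedback is also assumed in adversarial
queueing on multiple access channels \cite{CKR}. Polynomial back-off achieves
full throughput from private acknowledgments \cite{HLR}, but it relies on
collisions. We know of no earlier characterization of the feedback that permits
full throughput without collisions.

The difficulty of extracting common information from noisy observations is
classical \cite{GK,HM}. The closest result to ours is due to Sangwan, Narayanan
and Prabhakaran \cite{SNP}. They showed that one-way Byzantine consensus over a
broadcast channel has positive capacity exactly when the part of the output that
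is common to the receivers has positive capacity. Our problem is interactive,
tolerates no error, and lets a user abstain, and its answer is different. For
example, independent erasures have consensus capacity zero, but they allow full
throughput here.

Undecidability is known for distributed synthesis \cite{PR}, wait-free tasks
\cite{GaK} and network coding \cite{Li}, and tilings have been used to encode
coordination games with imperfect information \cite{BB}. In those problems the
task or the network is part of the input. Here the task, the collision channel
and the number of users are fixed, and the input is one stochastic matrix.

We borrow several ideas. Our obstructions adapt scenario arguments \cite{FLM}
and protocol complexes \cite{HS} to a setting in which two of the scenarios must
have prescribed distributions. Our locks are a form of agreement with
abstention, as in \cite{Dolev}. The use of an output that rules out an input
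comes from zero-error coding with feedback \cite{Bur}. The idea that timely
service must reveal information about arrival times is due to Gallager
\cite{Gal}.

\subsection*{Contributions of the Paper}

All results concern finite memoryless feedback whose law is known to the
designer, and protocols that may send dummy packets and collide with probability
zero. Theorem~\ref{thm:main} characterizes the feedback channels that allow full
throughput. On each of them, a deterministic protocol has long-run delay at most
$3N/2+N/(2(1-\lt))$, which never exceeds the bound proved for CIMA. On every
other connected feedback channel, the guaranteed throughput is at most $1/2$,
even with common randomness. Theorem~\ref{thm:ind} gives the exact guaranteed
throughput for connected feedback with independent noise.
Theorem~\ref{thm:hall} gives a finite test for correlated busy/idle feedback
whose set of possible outputs is the same in busy and idle slots.
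Theorem~\ref{thm:und} shows that the general problem is undecidable for six
users. As a consequence, the transient backlog admits no computable bound
(Corollary~\ref{cor:transient}).

\subsection*{Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:protocol} defines
obstructions and presents the protocol. Section~\ref{sec:analysis} proves the
characterization, Section~\ref{sec:classes} applies it to two classes of
feedback, and Section~\ref{sec:und} proves undecidability.
Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\subsection*{Notation}

As in \cite{OT}, superscripts refer to users and subscripts to time, and
$X_{s:t}=(X_s,\dots,X_t)$. We write $\Pb^\lambda$ for probability under arrival
rates $\lambda$, and $\supp$ for the support of a distribution. The marginals of
$W$ at a user $n$ and at a set of users $\cS$ are $W^n$ and $W^{\cS}$.

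\section{System Model and Objective}\label{sec:model}

\subsection{System Model}

The users are $\cN=\{1,\dots,N\}$, with $N\ge2$. The arrivals $A^n_t$ are
independent Bernoulli variables with means $\lambda^n$, and $U^n_t=1$ means that
user $n$ transmits in slot $t$. The outcome $X_t$ of the slot is $0$ if nobody
transmits, $n$ if only user $n$ transmits, and $e$ otherwise. The queues start
empty and satisfy
\begin{align}
Q^n_{t+1}=A^n_t+\big(Q^n_t-1_{\{X_t=n\}}\big)^+ . \label{eq:queue}
\end{align}
A user that transmits with an empty queue sends a dummy packet.

We depart from \cite{OT} in the feedback. After slot $t$, a vector
$Y_t=(Y^1_t,\dots,Y^N_t)$ with finite alphabets is drawn from $W(\cdot|X_t)$,
independently of everything else given $X_t$. User $n$ observes only $Y^n_t$. A
protocol $g$ has the form
\begin{align}
U^n_t=g^n_t(A^n_{0:t-1},Y^n_{0:t-1},\Omega),
\end{align}
where $\Omega$ is a random seed shared by all users and independent of the
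arrivals. The protocol may depend on $W$ but not on $\lambda$. It is
\emph{deterministic} if it ignores $\Omega$. The model of \cite{OT} is the case
in which every $Y^n_t$ tells whether the slot was idle, successful, or a
collision.

Let $\lt=\sum_n\lambda^n$ and $\Lambda=\{\lambda:\lt<1\}$. A protocol is
\emph{collision-free} if $\Pb^\lambda(X_t=e)=0$ for all $t$ and all
$\lambda\in\Lambda$. For such a protocol $W(\cdot|e)$ is irrelevant, and each
user can compute its own queue length. For a fixed seed, a \emph{run} is a
finite history of arrivals and feedback with $W(y_s|x_s)>0$ in every slot. All
runs have positive probability when all rates are positive. Hence, for almost
every seed, no run of a collision-free protocol leads to a collision.

\subsection{Stability and Throughput Optimality}

Following \cite{OT}, a protocol \emph{stabilizes} $\lambda$ if the family
$\{Q^n_t\}_{t\ge0}$ is tight for every $n$. It is \emph{throughput optimal} if
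it stabilizes every $\lambda\in\Lambda$. Since $Q^n_T\le T$, stability gives
$\Eb[Q^n_T]/T\to0$, and therefore
\begin{align}
\lim_{T\to\infty}\frac1T\sum_{t<T}\Pb^\lambda(X_t=n,\ Q^n_t>0)=\lambda^n .
\label{eq:rate}
\end{align}
We call $W$ \emph{admissible} if some collision-free protocol is throughput
optimal. The \emph{guaranteed throughput} $\rho^*(W)$ is the supremum of the
$\rho\le1$ for which a single collision-free protocol stabilizes all $\lambda$
with $\lt<\rho$. Time division with equal shares (TDMA) gives
$\rho^*(W)\ge1/N$.

\subsection{Queueing Delay}

Let $Q^{tot}_t=\sum_nQ^n_t$ and
$Q_{avg}=\limsup_{T}\frac1T\sum_{t<T}\Eb[Q^{tot}_t]$. For $\lt>0$, the delay is
$Q_{avg}/\lt$, as in \cite{OT}.

\subsection{Objective}

We want to know which $W$ are admissible, what delay they allow, and how much
throughput is lost on the others.

\section{The Lock-Based Multiple Access (LBMA) Protocol}\label{sec:protocol}

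\subsection{Preliminaries}

A set of users $\cS$ is \emph{deaf} if $W^{\cS}(\cdot|k)=W^{\cS}(\cdot|0)$ for
every $k\notin\cS$. We call $W$ \emph{connected} if no nonempty proper subset of
$\cN$ is deaf. Connectedness allows communication with small error.

\begin{lemma}\label{lm:message}
Let $W$ be connected. For all users $k,l$ and all $\delta>0$, user $k$ can
convey a bit to user $l$ with error probability at most $\delta$, by a
deterministic procedure of fixed length in which every slot is reserved in
advance for one user.
\end{lemma}
\begin{proof}See Appendix~\ref{app:message}.\end{proof}

A small error probability does not exclude collisions. For that we need a
stronger primitive.

\begin{definition}
For $m\ne n$, an \emph{$(m,n)$-lock} is a deterministic procedure of fixed
length in which every user starts with a private bit, and at the end of which
each of $m$ and $n$ decides whether it \emph{wins}. We require the following.
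\begin{itemize}
\item For all initial bits, with probability one there is no collision and $m$
and $n$ do not both win.
\item If all bits are $0$, then $m$ wins with probability at least $3/4$. If all
bits are $1$, then $n$ wins with probability at least $3/4$.
\end{itemize}
\end{definition}

We next describe what can prevent a lock from existing. Give each user a set of
abstract objects called \emph{views}, with different users having disjoint sets.
A \emph{scenario} is a tuple $\varphi=(\varphi^1,\dots,\varphi^N)$ with one view
for each user. Let $K$ be a set of scenarios, possibly infinite. Two views are
\emph{compatible} if some scenario of $K$ contains both. A set $I$ of views is
\emph{safe} if no two distinct members are compatible. For safe $I$, put
$x_I(\varphi)=k$ if $\varphi^k\in I$, and $x_I(\varphi)=0$ if there is no such
$k$. A \emph{labeling} $\ell$ gives each view a feedback symbol of its user, and
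$\ell(\varphi)=(\ell(\varphi^1),\dots,\ell(\varphi^N))$.

\begin{definition}\label{def:obs}
For $m\ne n$, an \emph{$(m,n)$-obstruction} is a set $K$ of scenarios with two
members $\sigma,\tau$ that share no view, such that:
\begin{itemize}
\item[(O1)] the views $\sigma^m$ and $\tau^n$ are compatible;
\item[(O2)] for every finite $K'\subseteq K$ containing $\sigma$ and $\tau$, and
every set $I$ of views of $K'$ that is safe in $K$, there is a random labeling
$\ell$ of the views of $K'$ with
\begin{align}
&W(\ell(\varphi)\,|\,x_I(\varphi))>0\ \text{ for all }\varphi\in K',
\text{ with probability one}, \label{eq:possible}\\
&\ell(\sigma)\sim W(\cdot|x_I(\sigma)),\qquad
\ell(\tau)\sim W(\cdot|x_I(\tau)). \label{eq:typical}
\end{align}
\end{itemize}
We say that $W$ \emph{has an obstruction} if it has an $(m,n)$-obstruction for
some $m\neq n$.
\end{definition}

A scenario stands for an execution, a shared view for a user that cannot tell
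two executions apart, and a safe set for a collision-free choice of
transmitters. Condition (O2) says that, whatever the choice, the feedback can
preserve all of this uncertainty while $\sigma$ and $\tau$ evolve with the
correct probabilities. The definition involves only one use of $W$, and it does
not mention protocols.

\begin{lemma}\label{lm:lock}
If $W$ is connected and has no $(m,n)$-obstruction, then an $(m,n)$-lock exists.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lock}.\end{proof}

We also use Tijdeman's theorem \cite{Tij}: for positive shares $r^1,\dots,r^N$
with sum $1$, there is a sequence of users in which the number of occurrences of
$n$ among the first $t$ terms differs from $r^nt$ by at most $1-1/(2N-2)$, for
all $n$ and $t$. Fix one such sequence for each vector of shares. Any $u$
consecutive terms of it contain $n$ at least $r^nu-c_N$ times, where
$c_N=2-1/(N-1)$.

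\subsection{The LBMA Protocol}

Assume that $W$ is connected and has no obstruction. The slots whose index is a
perfect square are \emph{control slots}. \emph{Epoch} $j$ consists of the slots
$4^j\le t<4^{j+1}$. It contains $2^j$ control slots and begins with one. Steps 1
and 2 below are carried out in the control slots of epoch $j$.

\begin{enumerate}
\item \emph{Report.} Each user $n$ sends to every other user the number $a^n$ of
its arrivals before slot $4^j$, written with $2j+1$ bits. Each bit is sent
$2j^2+1$ times by Lemma~\ref{lm:message} with $\delta=1/4$, and is decoded by
majority. A user's version of the string $(a^1,\dots,a^N)$ is its \emph{plan}.

\item \emph{Verify.} For every bit position and every ordered pair $(m,n)$, the
$(m,n)$-lock is run $2j^2+1$ times, with each user entering that bit of its
plan. User $k$ \emph{accepts} its plan if the following holds for every position
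and every $l\ne k$: it won a majority of the $(k,l)$-locks if its bit is $0$,
and a majority of the $(l,k)$-locks if its bit is $1$.

\item \emph{Transmit.} A user that accepts computes $\hat\lambda^n=a^n/4^j$ from
its plan. It sets $r^n=\hat\lambda^n+(1-\hat\lambda^{tot})/N$ if
$\hat\lambda^{tot}<1$, and $r^n=1/N$ otherwise. It assigns the slots of epoch
$j+1$ by Tijdeman's sequence, and it transmits in each non-control slot assigned
to itself in which it has a packet. A user that does not accept is silent in the
non-control slots of epoch $j+1$.
\end{enumerate}

Steps 1 and 2 take $O(j^3)$ slots, with a constant that depends on $W$, so they
fit for all large $j$. In the finitely many epochs where they do not fit, they
are skipped and nobody accepts.

\section{Performance Analysis}\label{sec:analysis}

\subsection{Preliminary Results}

The first two results show that both assumptions of the LBMA protocol are
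needed by every collision-free protocol.

\begin{lemma}\label{lm:half}
If $W$ has an $(m,n)$-obstruction, then every collision-free protocol satisfies
\begin{align}
\Pb^{\lambda}(U^m_t=1)+\Pb^{\lambda'}(U^n_t=1)\le1
\quad\text{for all $t$ and all }\lambda,\lambda'\in\Lambda. \label{eq:half}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:half}.\end{proof}

\begin{lemma}\label{lm:connected}
Every admissible $W$ is connected.
\end{lemma}
\begin{proof}See Appendix~\ref{app:connected}.\end{proof}

The next result is a simple way to exclude obstructions. For $k\neq l$, write
$k\to l$ if $\supp W^l(\cdot|k)\ne\supp W^l(\cdot|0)$. Let $R(n)$ consist of $n$
and all users with a directed path to $n$.

\begin{lemma}\label{lm:ancestor}
If $R(m)\cap R(n)\ne\emptyset$, then $W$ has no $(m,n)$-obstruction.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ancestor}.\end{proof}

\subsection{Throughput Optimality and Delay}

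\begin{theorem}\label{thm:main}
For every finite memoryless feedback channel $W$, the following are equivalent.
\begin{itemize}
\item[(a)] $W$ is admissible.
\item[(b)] $W$ is connected and has no obstruction.
\item[(c)] Some deterministic collision-free protocol is throughput optimal and
satisfies, for $0<\lt<1$,
\begin{align}
\frac{Q_{avg}}{\lt}\le\frac{3N}{2}+\frac{N}{2(1-\lt)}\le\frac{2N}{1-\lt}.
\label{eq:delay}
\end{align}
\end{itemize}
Moreover, if $W$ has an obstruction, then $\rho^*(W)\le1/2$.
\end{theorem}

The delay bound rests on an estimate for a single queue.

\begin{lemma}\label{lm:queue}
Let $a_1,a_2,\dots$ be independent Bernoulli variables with mean $\mu$, and let
$r>\mu$ and $c\ge1$. There is a random variable $Z\geq0$ with
\begin{align}
\Eb[Z]\le\mu\left(\frac{c-1/2}{r}+\frac1{2(r-\mu)}\right)
\end{align}
such that $a_1+\dots+a_u-s\le Z$ for all $u\ge0$ and all integers
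$s\ge(ru-c)^+$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:queue}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $W$ has an $(m,n)$-obstruction. Let $\lambda$ put a load $\rho$ on
user $m$ alone, and let $\lambda'$ put the same load on user $n$ alone. If a
collision-free protocol stabilizes both, then \eqref{eq:rate} and
\eqref{eq:half} give $2\rho\le1$. This proves the last claim. Together with
Lemma~\ref{lm:connected}, it shows that (a) implies (b). Clearly (c) implies
(a). We now assume (b) and prove (c) for the LBMA protocol.

\emph{Absence of collisions.} The control procedures never collide. Suppose that
users $k$ and $l$ accept different plans. After exchanging their names if
necessary, there is a position where $k$ has bit $0$ and $l$ has bit $1$. Then
both won a majority of the $(k,l)$-locks for that position, so both won the same
lock, which is impossible. Thus all users that accept follow the same schedule.

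\emph{Service.} Fix $\lambda$, and let $\epsilon=1-\lt$,
$r_*^n=\lambda^n+\epsilon/N$ and $0<\eta<\epsilon/N$. Call an epoch \emph{good}
if all users have accepted a plan for it and its shares satisfy
$r^n\ge r^n_*-\eta/2$ for all $n$. By Hoeffding's inequality and a union bound,
epoch $j+1$ fails to be good with probability
$O(je^{-j^2/4}+e^{-\gamma4^j})$, for some $\gamma>0$. Let $T^*$ be the first
slot after the last epoch that is not good. All moments of $T^*$ are finite, so
$t\,\Pb(T^*>\sqrt t)\to0$.

Fix $n$ and $t$, and assume $T^*\le\sqrt t$. For $u\le t$, let $S(u)$ be the
number of slots in the window $\{t-u+1,\dots,t\}$ in which Step 3 entitles user
$n$ to transmit. At most $uT^*/t\le u/\sqrt t$ slots of the window precede
$T^*$. The number $\nu$ of squares in the window is at most $u/\sqrt t+1$, and
the window meets at most $\nu+1$ epochs. Hence, when $4/\sqrt t\le\eta/4$,
\begin{align}
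S(u)&\ge(r^n_*-\eta/2)(u-u/\sqrt t)-c_N(\nu+1)-\nu\nonumber\\
&\ge(r^n_*-3\eta/4)u-c_N-3\cdot1_{\{\nu>0\}}. \label{eq:service}
\end{align}
It follows that $S(u)\ge(r^n_*-\eta)u-c$ for all $u\le t$, with $c=5$. If no
square lies in $[t-12/\eta,t]$, then $\nu>0$ forces $\eta u/4>3$, and we may take
$c=c_N$. This covers all $t$ outside a set of density zero.

\emph{Backlog.} Iterating \eqref{eq:queue} gives
\begin{align*}
Q^n_{t+1}\le A^n_t+\max_{0\le u\le t}
\big(A^n_{t-1}+\dots+A^n_{t-u}-S(u)\big).
\end{align*}
Apply Lemma~\ref{lm:queue} to $a_i=A^n_{t-i}$, extended by independent copies
for $i>t$. For all large $t$ we obtain
\begin{align}
\Eb[Q^n_{t+1}]\le\lambda^n\left(1+\frac{c-1/2}{r^n_*-\eta}
+\frac1{2(\epsilon/N-\eta)}\right)+t\,\Pb(T^*>\sqrt t). \label{eq:backlog}
\end{align}
With $c=5$, this shows that $\sup_t\Eb[Q^n_t]<\infty$, so the protocol is
throughput optimal. In the time average we may therefore use $c=c_N$, and then
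let $\eta\to0$. The function $x/(x+\epsilon/N)$ is concave, so
$\sum_n\lambda^n/r^n_*\le N\lt$. Consequently,
\begin{align*}
\frac{Q_{avg}}{\lt}\le1+\left(\frac32-\frac1{N-1}\right)N+\frac N{2\epsilon}
\le\frac{3N}2+\frac N{2\epsilon}. &\qedhere
\end{align*}
\end{proof}

\begin{remark}
For connected $W$, the value $\rho^*(W)$ never lies strictly between $1/2$ and
$1$. If any collision-free protocol guarantees throughput $0.51$, even by using
common randomness, then a deterministic one has all three guarantees of CIMA.
\end{remark}

\section{Two Classes of Feedback}\label{sec:classes}

\subsection{Independent Noise}

Call a strongly connected component of the digraph $(\cN,\to)$ a \emph{source}
if no edge enters it from outside.

\begin{theorem}\label{thm:ind}
Let $W$ be connected, with $W(y|x)=\prod_nW^n(y^n|x)$, and let $\kappa$ be the
number of sources. Then $\rho^*(W)=1/\kappa$, and $W$ is admissible if and only
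if $\kappa=1$.
\end{theorem}

\begin{proof}
Fix a collision-free protocol and a seed for which no run leads to a collision.
Let $\cS$ and $\cS'$ be distinct sources. Suppose that a member of $\cS$
transmits in slot $t$ after a run $\alpha$, and a member of $\cS'$ transmits in
slot $t$ after a run $\beta$. We build a run in which $\cS$ has the arrivals and
feedback of $\alpha$, $\cS'$ has those of $\beta$, and the other users have no
arrivals.

Suppose that the run has been built up to some slot. In that slot, either the
same member of $\cS$ transmits here and in $\alpha$, or no member of $\cS$
transmits in either. In the second case, the possible symbols of each $l\in\cS$
are $\supp W^l(\cdot|0)$ in both runs, because $\cS$ is a source. In both cases
the symbols of $\alpha$ are possible for $\cS$. Likewise, the symbols of $\beta$
are possible for $\cS'$. Give the other users any possible symbols. The whole
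vector is possible because $W$ is a product. The resulting run leads to a
collision in slot $t$, a contradiction.

Thus, given the seed, each slot can be used by at most one source, whatever the
rates are. Choose one user in each source, and put a load $\rho$ on each of them
in turn. If all $\kappa$ rate vectors are stabilized, then \eqref{eq:rate} gives
$\kappa\rho\le1$.

Conversely, every user is reachable from some source. Partition the users into
$\kappa$ groups, each reachable from one source. By Lemmas~\ref{lm:ancestor}
and~\ref{lm:lock}, two users in the same group have no obstruction and have a
lock. For $\kappa=1$, Theorem~\ref{thm:main} applies.

For general $\kappa$, modify LBMA as follows. Divide time into frames of
$\kappa$ slots, with one slot for each group. Run Step 2 only for pairs within a
group. In Step 3, replace $\hat\lambda$ by $\kappa\hat\lambda$, assign the
complete frames of the epoch by Tijdeman's sequence, and let a user transmit
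only in its group's slot of its own frames. Different groups use different
slots, and the accepting users of one group have the same plan, so there are no
collisions. Let $\kappa\lt<1$. Within a good epoch, any $u$ consecutive slots
contain at least $r^nu/\kappa-4$ slots assigned to $n$, and $r^n/\kappa$ tends
to $\lambda^n+(1-\kappa\lt)/(\kappa N)>\lambda^n$. The argument leading to
\eqref{eq:backlog} applies with this limit in place of $r_*^n$ and with a larger
constant $c$. It gives $\sup_t\Eb[Q^n_t]<\infty$.
\end{proof}

\begin{remark}
If each user independently loses the feedback with probability less than $1$,
then $\kappa=1$. The same holds with hidden terminals, where each user senses
only its neighbors in a connected undirected graph. If each user independently
confuses busy and idle slots with a probability in $(0,1/2)$, however small,
then $\kappa=N$, and no collision-free protocol guarantees more than TDMA.
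\end{remark}

\subsection{Correlated Busy/Idle Feedback}

Correlation can make $W$ admissible even when the digraph $(\cN,\to)$ has no
edges.

\begin{theorem}\label{thm:hall}
Let $W(\cdot|0)=W_0$ and $W(\cdot|k)=W_1$ for all $k\in\cN$, where $W_0$ and
$W_1$ have the same support. Then $W$ is admissible if and only if
$W^n_0\ne W^n_1$ for every $n$ and, for all $m\ne n$, there are sets of symbols
$C,D$ and a value $f\in\{0,1\}$ with
\begin{align}
W_0^{\{m,n\}}(C\times D)=0\quad\text{and}\quad W^m_f(C)+W^n_{1-f}(D)>1.
\label{eq:hall}
\end{align}
If \eqref{eq:hall} cannot be satisfied for some pair, then $\rho^*(W)\le1/2$.
\end{theorem}

\begin{proof}
The condition on the single marginals is equivalent to connectedness. By
Theorem~\ref{thm:main}, it remains to show that an $(m,n)$-obstruction exists
exactly when \eqref{eq:hall} cannot be satisfied.

Given an obstruction, let $\varphi$ contain $\sigma^m$ and $\tau^n$. Apply (O2)
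to $\{\sigma,\tau,\varphi\}$, with $I=\{\sigma^m\}$ if $f=1$ and $I=\{\tau^n\}$
if $f=0$. If $C\times D$ has probability zero, then the events
$\ell(\sigma^m)\in C$ and $\ell(\tau^n)\in D$ are disjoint by
\eqref{eq:possible}. Their probabilities are $W^m_f(C)$ and $W^n_{1-f}(D)$, so
\eqref{eq:hall} fails.

For the converse we use the finite case of Strassen's theorem \cite{Str}:
distributions $P$ and $P'$ have a coupling supported on a set $E$ if and only if
$P(C)+P'(D)\le1$ whenever $C\times D$ misses $E$. Let
$E=\supp W_0^{\{m,n\}}$. If \eqref{eq:hall} cannot be satisfied, then $W^m_f$
and $W^n_{f'}$ have such a coupling for $f\ne f'$. For $f=f'$, the distribution
$W_f^{\{m,n\}}$ is one. Take $K=\{\sigma,\tau,\varphi\}$, where $\varphi$
consists of $\sigma^m$, $\tau^n$ and new views for the other users. Given a safe
$I$, draw $(\ell(\sigma^m),\ell(\tau^n))$ from the appropriate coupling.
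Complete $\ell(\sigma)$ and $\ell(\tau)$ from their conditional distributions,
and complete $\ell(\varphi)$ to any vector in the common support. This proves
(O2).
\end{proof}

\begin{remark}
In the example of the introduction, $Y^n_t=1$ if and only if
$1_{\{X_t\ne0\}}+\xi_t>\theta^n$, where the $\xi_t$ are i.i.d.\ nondegenerate
Gaussian variables and the thresholds $\theta^n$ are distinct. For
$\theta^m>\theta^n$, the only impossible pair is $(Y^m_t,Y^n_t)=(1,0)$.
Condition \eqref{eq:hall} fails for $f=0$, and for $f=1$ it reads
$\Pb(\xi_t>\theta^m-1)+\Pb(\xi_t\le\theta^n)>1$. Hence $W$ is admissible if
$\max_n\theta^n-\min_n\theta^n<1$, and $\rho^*(W)\le1/2$ otherwise.
\end{remark}

\section{Undecidability}\label{sec:und}

Theorems~\ref{thm:ind} and~\ref{thm:hall} give finite tests. No such test exists
in general.

\begin{theorem}\label{thm:und}
No algorithm decides, for a given connected six-user feedback channel $W$ with
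rational entries, whether $W$ is admissible or $\rho^*(W)\le1/2$.
\end{theorem}

A Wang tile is a unit square with a color on each of its east, west, north and
south sides. A tiling places translated copies of the tiles on the cells of
$\mathbb Z^2$ so that touching sides have equal colors. Berger \cite{Ber} proved
that it is undecidable whether a finite set of tiles admits a tiling.

Given a nonempty finite tile set $\mathcal T$, we define a channel
$W_{\mathcal T}$. The users are $1$, $2$ and four \emph{edge users}
$\cE=\{h_0,h_1,v_0,v_1\}$. The feedback has four components, which are
independent given the outcome $x\in\{0,1,2\}\cup\cE$.

\begin{itemize}
\item[(F1)] Users $1$ and $2$ receive one bit each. If $x=1$, the bits are
independent with means $1/4$ and $7/8$, respectively. If $x\in\{0,2\}$, they are
independent with means $1/4$ and $1/4$. If $x\in\cE$, they have the latter
distribution conditioned on not both being $1$.

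\item[(F2)] Each edge user receives a bit. The bits are all $1$ if $x\in\cE$,
all $0$ if $x\in\{1,2\}$, and independent and fair if $x=0$.

\item[(F3)] For each $(a,b)\in\{0,1\}^2$ independently, users $h_a$ and $v_b$
receive one and the same bit. It is $1$ if $x=h_a$, $0$ if $x=v_b$, and fair
otherwise.

\item[(F4)] A tile and a pair $(p,q)\in\{0,1\}^2$ are drawn uniformly, subject
to $p+q$ being even if $x=1$ and odd otherwise. User $h_p$ receives the east
color and $h_{1-p}$ the west color, each together with $q$. User $v_q$ receives
the north color and $v_{1-q}$ the south color, each together with $p$.
\end{itemize}

The first three components force every obstruction to contain a grid of
scenarios. Component (F1) starts the grid, (F2) extends its two axes, and (F3)
completes its squares. Component (F4) then demands a tiling of the grid.

\begin{lemma}\label{lm:tileobs}
If $\mathcal T$ admits a tiling, then $W_{\mathcal T}$ has a
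$(1,2)$-obstruction.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tileobs}.\end{proof}

\begin{lemma}\label{lm:obstile}
If $W_{\mathcal T}$ has an obstruction, then $\mathcal T$ admits a tiling.
\end{lemma}
\begin{proof}See Appendix~\ref{app:obstile}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
The channel $W_{\mathcal T}$ has rational entries and can be computed from
$\mathcal T$. By (F2), no proper subset of the users that contains an edge user
is deaf. By (F1), no nonempty subset of $\{1,2\}$ is deaf, since each bit has
mean $1/5$ for $x\in\cE$ and $1/4$ for $x=0$. So $W_{\mathcal T}$ is connected.
By Lemmas~\ref{lm:tileobs} and~\ref{lm:obstile} and Theorem~\ref{thm:main},
$\rho^*(W_{\mathcal T})\le1/2$ if $\mathcal T$ admits a tiling, and
$W_{\mathcal T}$ is admissible otherwise. Berger's theorem completes the proof.
\end{proof}

The long-run bound \eqref{eq:delay} does not depend on $W$. The backlog that
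builds up before the long run is reached behaves very differently.

\begin{corollary}\label{cor:transient}
There is no total computable function $B$ from feedback channels to the natural
numbers with the following property: for every admissible six-user $W$ with
rational entries, some collision-free protocol has $\Eb[Q^{tot}_t]\le B(W)$ for
all $t$ and all $\lambda$ with $\lt=2/3$.
\end{corollary}

\begin{proof}
Suppose that $B$ exists. Given $\mathcal T$, put $T=6B(W_{\mathcal T})+1$. Let
$\lambda$ and $\lambda'$ put the load $2/3$ on user $1$ and on user $2$,
respectively. Let $V$ be the maximum of
$\sum_{t<T}[\Pb^\lambda(U^1_t=1)+\Pb^{\lambda'}(U^2_t=1)]$ over collision-free
protocols. It is enough to examine the finitely many deterministic protocols
that are silent from slot $T$ on, so $V$ can be computed exactly. If
$\mathcal T$ admits a tiling, then $V\le T$ by Lemma~\ref{lm:half}. Otherwise
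$W_{\mathcal T}$ is admissible and $V\ge2(2T/3-B(W_{\mathcal T}))>T$. This
decides the tiling problem, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The three guarantees of CIMA do not require common information. Under finite
memoryless feedback they can be kept exactly when the feedback is connected and
has no obstruction. An obstruction costs at least half of the guaranteed
throughput, and no algorithm can tell in general whether one exists.

Two questions remain. Our impossibility results use the requirement that
collisions have probability exactly zero, and we have not determined the
tradeoff when a small collision probability is allowed. Also, the channels
$W_{\mathcal T}$ depend on the identity of the transmitter. We do not know
whether admissibility is decidable for all feedback that depends only on whether
the slot is busy.

\appendices

\section{}\label{app:message}
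\begin{proof}[Proof of Lemma~\ref{lm:message}]
Fix $l$. Let $\cS$ be the set of users, including $l$, that can convey a bit to
$l$ in the stated way for every $\delta>0$. If $\cS\ne\cN$, there is a
$k\notin\cS$ with $W^{\cS}(\cdot|k)\ne W^{\cS}(\cdot|0)$. Reserve $L$ slots for
$k$, who transmits in all of them or in none, according to its bit. For large
$L$, the observations of $\cS$ determine the bit with error probability at most
$\delta/2$. The members of $\cS$ forward these finitely many symbols to $l$ with
total error probability at most $\delta/2$. Hence $k\in\cS$, a contradiction.
\end{proof}

\section{}\label{app:lock}
\begin{proof}[Proof of Lemma~\ref{lm:lock}]
We define an unending procedure that tries every collision-free choice of
transmitters. User $k$ starts with a bit $b^k$. In this proof, a run consists of
any initial bits and a feedback sequence that is possible for them. We regard a
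run as a scenario, in which the view of user $k$ is $b^k$ together with the
symbols that $k$ has received.

The procedure has stages $j=1,2,\dots$. Let $K_j$ be the finite set of runs up
to the start of stage $j$. Stage $j$ has one block of $L_j$ slots for each safe
set $I$ of $K_j$, in a fixed order. Throughout this block, a user transmits if
and only if its view at the start of the stage belongs to $I$. There are no
collisions, because $I$ is safe, and the outcome $x$ is constant within the
block.

Call a block of stage $j$ \emph{typical} if the empirical distribution of its
feedback vectors is within $1/j$ of $W(\cdot|x)$ in total variation. Choose
$L_j$ so large that, whatever the past, all blocks of stage $j$ are typical with
probability at least $1-2^{-j}/8$. Call a run typical if all of its blocks are.
At every stage, the actual run is typical with probability at least $7/8$.

Call a pair $(\sigma,\tau)\in K_j\times K_j$ \emph{bad} if both runs are
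typical, all bits of $\sigma$ are $0$, all bits of $\tau$ are $1$, and
$\sigma^m$ and $\tau^n$ are compatible in $K_j$.

\emph{Case 1: some $K_j$ has no bad pair.} Stop at the start of stage $j$. By
Lemma~\ref{lm:message}, let every user send its view at that time to $m$ and to
$n$, with total error probability at most $1/8$. User $m$ wins if the views that
it received, together with its own true view, form a typical run in $K_j$ with
all bits $0$. User $n$ wins under the same condition with all bits $1$. If both
won, their two runs would be a bad pair, because the actual run contains both of
their true views. If all bits are equal, the intended user wins with probability
at least $3/4$. This is an $(m,n)$-lock.

\emph{Case 2: every $K_j$ has a bad pair.} We derive an obstruction, contrary to
the hypothesis. A truncation of a bad pair is bad. By K\"onig's lemma, there are
infinite runs $\sigma,\tau$ whose truncations form a bad pair at every stage.
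They share no view, since their bits differ. Let $K$ be the set of all infinite
runs. By K\"onig's lemma again, two infinite views are compatible in $K$ if and
only if their truncations are compatible in every $K_j$. This gives (O1). It
also shows that incompatible views have incompatible truncations for all large
$j$.

Let $K'$ and $I$ be as in (O2). For all large $j$, distinct views of $K'$ have
distinct truncations, and the truncation $I_j$ of $I$ is safe in $K_j$. In the
block of stage $j$ that belongs to $I_j$, the outcome in each run
$\varphi\in K'$ is then $x_I(\varphi)$. Choose a slot of this block uniformly at
random, and label each view of $K'$ by its symbol in that slot. This labeling
satisfies \eqref{eq:possible}, and it satisfies \eqref{eq:typical} up to $1/j$
in total variation. There are finitely many labelings of $K'$, so the
distributions of these random labelings have a limit point as $j\to\infty$. The
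limit satisfies \eqref{eq:possible} and \eqref{eq:typical}.
\end{proof}

\section{}\label{app:half}
\begin{proof}[Proof of Lemma~\ref{lm:half}]
It suffices to prove \eqref{eq:half} for a fixed seed for which no run leads to
a collision. Choose finite sets
\begin{align*}
\{\sigma,\tau\}=K_{t+1}\subseteq K_t\subseteq\dots\subseteq K_0\subseteq K
\end{align*}
such that any two views of $K_{s+1}$ that are compatible in $K$ lie in a common
scenario of $K_s$. Attach an arrival sequence to every view of $K_0$. The views
of $\sigma$ get independent Bernoulli sequences with rates $\lambda$, those of
$\tau$ get independent Bernoulli sequences with rates $\lambda'$, and the others
get no arrivals. This is possible because $\sigma$ and $\tau$ share no view.

We attach feedback slot by slot, so that at the start of slot $s$ every scenario
of $K_s$ is a run of the protocol. This holds for $s=0$. Suppose that it holds
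for some $s\le t$, and let $I_s$ be the set of views of $K_{s+1}$ at which the
protocol transmits in slot $s$. Two compatible members of $I_s$ would produce a
collision after a run in $K_s$, so $I_s$ is safe. Using fresh randomness, draw
the labeling that (O2) provides for $K_{s+1}$ and $I_s$, and take it as the
feedback of slot $s$. The outcome in a scenario $\varphi\in K_{s+1}$ is
$x_{I_s}(\varphi)$, so \eqref{eq:possible} completes the induction.

By \eqref{eq:typical}, $\sigma$ evolves exactly as the system with rates
$\lambda$, and $\tau$ as the system with rates $\lambda'$. By (O1), the safe set
$I_t$ never contains both $\sigma^m$ and $\tau^n$. This proves \eqref{eq:half}.
\end{proof}

\section{}\label{app:connected}
\begin{proof}[Proof of Lemma~\ref{lm:connected}]
Suppose that a collision-free protocol is throughput optimal and that $\cS$ is
deaf, with $m\in\cS$ and $n\notin\cS$. Let $\lambda^m=1/2$ and
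$\lambda^n=1/2-\epsilon$, and let all other rates be zero. In each slot, the
feedback of $\cS$ has distribution $W^{\cS}(\cdot|k)$ if some $k\in\cS$
transmits, and $W^{\cS}(\cdot|0)$ otherwise. Hence the joint distribution of the
seed and of everything that $m$ sees and does is the same for all
$\epsilon\in(0,1/2)$.

Let $G_t=(\Omega,U^m_{0:t-1},Y^m_{0:t-1})$ and $\pi_t=\Pb(U^m_t=1|G_t)$. Given
the seed, the probability of a history is a product of two factors. One involves
only the arrivals, actions and feedback of $m$, and the other does not involve
the arrivals of $m$. Therefore, given $G_t$, the arrivals of $m$ are independent
of the other users' histories. It follows that $U^m_t$ and $U^n_t$ are
independent given $G_t$, and that $Y^m_t$ is independent of the arrivals of $m$
given $(G_t,U^m_t)$.

Since there are no collisions, $U^n_t=0$ almost surely on $\{\pi_t>0\}$.
Applying \eqref{eq:rate} to $n$ and letting $\epsilon\to0$, we get
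$\limsup_T\frac1T\sum_{t<T}\Pb(\pi_t>0)\le1/2$. On the other hand, almost surely
\begin{align*}
\{U^m_t=1,\ Q^m_t>0\}\subseteq\{U^m_t=1\}\subseteq\{\pi_t>0\},
\end{align*}
and by \eqref{eq:rate} the average probability of the smallest of these events
tends to $1/2$. So $m$ sends $o(T)$ dummy packets in expectation, and
$1_{\{\pi_t>0\}}$ predicts $U^m_t$ with vanishing average error. The chain rule
for mutual information and Fano's inequality give
\begin{align}
\mathrm I(A^m_{0:T-1};G_T)\le\sum_{t<T}\mathrm H(U^m_t|G_t)=o(T).
\label{eq:info}
\end{align}

By stability, choose $q$ with $\Pb(Q^m_t>q)\le1/8$ for all $t$. Choose $L$ such
that a Binomial$(L,1/2)$ variable falls in any $2q+1$ consecutive integers with
probability at most $1/4$. Let $T$ be a multiple of $L$, and cut the first $T$
slots into blocks of length $L$. Let $\alpha_i$ and $\beta_i$ be the numbers of
arrivals and transmissions of $m$ in block $i$. For all but $o(T)$ blocks, $m$
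sends a dummy packet with probability at most $1/4$, and then
$\Pb(|\alpha_i-\beta_i|\le q)\ge1/2$. If $\alpha_i$ were independent of $G_T$,
this probability would be at most $1/4$. By data processing,
$\mathrm I(\alpha_i;G_T)$ is at least the positive binary divergence
$d(1/2\|1/4)$ for these blocks. The $\alpha_i$ are independent, so
\begin{align*}
\mathrm I(A^m_{0:T-1};G_T)\ge\sum_i\mathrm I(\alpha_i;G_T)
\ge(T/L-o(T))\,d(1/2\|1/4).
\end{align*}
This contradicts \eqref{eq:info}.
\end{proof}

\section{}\label{app:ancestor}
\begin{proof}[Proof of Lemma~\ref{lm:ancestor}]
Consider an $(m,n)$-obstruction, and let $k\to l$. Suppose that a scenario
$\varphi$ has $\varphi^l=\sigma^l$ and $\varphi^k\ne\sigma^k$. Condition (O2)
with $I=\{\sigma^k\}$ gives $\supp W^l(\cdot|k)\subseteq\supp W^l(\cdot|0)$.
With $I=\{\varphi^k\}$ it gives the reverse inclusion, contradicting $k\to l$.
Hence a scenario that contains $\sigma^l$ contains $\sigma^k$, and the same
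holds for $\tau$. If $k\in R(m)\cap R(n)$, a scenario that contains $\sigma^m$
and $\tau^n$ must therefore contain both $\sigma^k$ and $\tau^k$. This is
impossible, because they are distinct views of one user.
\end{proof}

\section{}\label{app:queue}
\begin{proof}[Proof of Lemma~\ref{lm:queue}]
Write $a(u)=a_1+\dots+a_u$, and define
\begin{align*}
M_i=\sup_{u\ge i}\big(a(u)-a(i)-r(u-i)\big),\qquad
Z=\sum_{i\ge1}a_i1_{\{ri\le M_i+c\}}.
\end{align*}
Let $s\ge(ru-c)^+$ be an integer with $z=a(u)-s\ge1$. Each of the first $z$
indices $i$ with $a_i=1$ satisfies $i\le u$ and $a(i)\le z$. For such $i$ we
have $M_i\ge s-r(u-i)\ge ri-c$. Hence $Z\ge z$.

The variable $M_i$ is independent of $a_i$ and is distributed as $M_0$, so
$\Eb[Z]\le\mu(\Eb[M_0]+c)/r$. Kingman's inequality \cite{Kin} bounds the
expected supremum of a random walk with negative drift by the variance of a step
divided by twice the absolute drift. Thus
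\begin{align*}
\Eb[M_0]\le\frac{\mu}{2(r-\mu)}=\frac r{2(r-\mu)}-\frac12,
\end{align*}
which gives the claim.
\end{proof}

\section{}\label{app:tileobs}
\begin{proof}[Proof of Lemma~\ref{lm:tileobs}]
Let $K$ consist of two scenarios $\sigma,\tau$ with no common view, and one
scenario for each cell $(i,j)\in\mathbb Z^2$. The cell contains $\sigma^1$ and
$\tau^2$ if $i+j$ is even, and $\tau^1$ and $\sigma^2$ if $i+j$ is odd. Its
other four views are its four sides, each shared with the neighboring cell. The
side between $(i,j)$ and $(i+1,j)$ is a view of $h_{i\bmod2}$, and the side
between $(i,j)$ and $(i,j+1)$ is a view of $v_{j\bmod2}$. The sides are distinct
from the views of $\sigma$ and $\tau$. Condition (O1) holds.

Let $I$ be safe. Every side is compatible with each of
$\sigma^1,\sigma^2,\tau^1,\tau^2$. Hence, if $I$ contains a side, it contains
none of these four views. We label all of $K$, treating the four components
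independently.

\emph{(F1).} If $I$ contains no side, every pair of bits is possible in every
cell, and we label $\sigma$ and $\tau$ independently. Otherwise, neither
$x_I(\sigma)$ nor $x_I(\tau)$ equals $1$, so both of the required distributions
give probability more than $1/2$ to $(0,0)$. Couple them so that at least one of
$\sigma,\tau$ always gets $(0,0)$. Then no cell gets $(1,1)$.

The other components concern only edge users, whose views in $\sigma$ and $\tau$
occur in no other scenario. We label those views with the required
distributions. It remains to label the sides so that \eqref{eq:possible} holds
in the cells.

\emph{(F2).} Label all sides $1$ if $I$ contains a side, and $0$ otherwise.

\emph{(F3).} Fix $(a,b)$. The blocks $\{i,i+1\}\times\{j,j+1\}$ with $i\equiv a$
and $j\equiv b\pmod 2$ partition the cells. The four interior sides of a block
are exactly the views of $h_a$ and $v_b$ in its cells, and each of the two views
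of $h_a$ is compatible with each of the two views of $v_b$. If $I$ contains one
of these views of $h_a$, then it contains neither view of $v_b$, and we label
all four sides $1$. Otherwise we label them $0$.

\emph{(F4).} If $I$ contains both or neither of $\sigma^1$ and $\tau^1$, all
cells have the same set of possible outputs. Fix one such output, and give each
side the symbol of its user in that output. If $I$ contains $\sigma^1$ but not
$\tau^1$, then $x_I=1$ exactly on the cells with $i+j$ even. Give cell $(i,j)$
its tile in the tiling and the pair $(p,q)=(i,j)\bmod2$. Neighboring cells then
prescribe the same symbol for their common side. If $I$ contains $\tau^1$ but
not $\sigma^1$, transport this labeling by the reflection $(i,j)\mapsto(1-i,j)$,
which exchanges even and odd cells and preserves the user of every side.
\end{proof}

\section{}\label{app:obstile}
\begin{proof}[Proof of Lemma~\ref{lm:obstile}]
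Consider an $(m,n)$-obstruction. By (F2), $R(k)=\cN$ for every edge user $k$.
Lemma~\ref{lm:ancestor} then gives $\{m,n\}=\{1,2\}$. After exchanging $\sigma$
and $\tau$ if necessary, some scenario $\varphi_{0,0}$ contains $\sigma^1$ and
$\tau^2$. Call a view of an edge user an \emph{edge view}, and call it
\emph{anchored} if it is compatible with both $\sigma^1$ and $\tau^1$. In each
use of (O2) below, $K'$ consists of $\sigma$, $\tau$ and the scenarios
mentioned.

\emph{Step 1: every edge view $w$ of $\varphi_{0,0}$ is anchored.} The view $w$
is compatible with $\sigma^1$. If it is not compatible with $\tau^1$, then
$I=\{w,\tau^1\}$ is safe, with $x_I(\tau)=1$ and $x_I(\varphi_{0,0})\in\cE$. In
(F1), the bit of $\tau^2$ is $1$ with probability $7/8$, and the bit of
$\sigma^1$ is $1$ with probability at least $1/5$. So both bits are $1$ with
positive probability, which violates \eqref{eq:possible} at $\varphi_{0,0}$.

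\emph{Step 2: if a scenario $\varphi$ has an anchored edge view $w$, then every
edge view $w'$ of $\varphi$ is anchored.} Let $z\in\{\sigma^1,\tau^1\}$, and let
$\varphi'$ contain $w$ and $z$. If $w'$ and $z$ are incompatible, then
$I=\{w',z\}$ is safe. In (F2), $\varphi$ forces the bit of $w$ to be $1$, and
$\varphi'$ forces it to be $0$, a contradiction.

\emph{Step 3: if $\varphi$ shares its view of $h_a$ with $\varphi'$ and its view
of $v_b$ with $\varphi''$, then the view of $v_b$ in $\varphi'$ is compatible
with the view of $h_a$ in $\varphi''$.} Otherwise these two views form a safe
set. The $(a,b)$ bit of (F3) is then $0$ in $\varphi'$ and $1$ in $\varphi''$.
But both equal the $(a,b)$ bit of $\varphi$, a contradiction.

\emph{Step 4: the grid.} We construct scenarios $\varphi_{i,j}$ for $i,j\ge0$,
not necessarily distinct, such that $\varphi_{i,j}$ shares its view of
$h_{i\bmod2}$ with $\varphi_{i+1,j}$ and its view of $v_{j\bmod2}$ with
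$\varphi_{i,j+1}$. Steps 1 and 2 let us build the two axes inductively, in such
a way that $\varphi_{i,0}$ and $\varphi_{0,i}$ contain $\sigma^1$ for even $i$
and $\tau^1$ for odd $i$. Step 3, applied to $\varphi_{i,j}$, $\varphi_{i+1,j}$
and $\varphi_{i,j+1}$, then supplies $\varphi_{i+1,j+1}$.

\emph{Step 5: the tiling.} Fix $M$. Apply (O2) with $I=\{\sigma^1\}$ to the
scenarios $\varphi_{i,j}$ with $0\le i,j\le M$, and fix one labeling that
satisfies \eqref{eq:possible}. Its (F4) component at $\varphi_{i,j}$ comes from
some tile $t_{i,j}$ and some pair $(p,q)$. The symbols of $h_0,h_1$ contain $q$,
and those of $v_0,v_1$ contain $p$. Hence $q=q_j$ depends only on $j$, and
$p=p_i$ depends only on $i$. On the axes, the outcome is $1$ exactly at the even
positions, so $p_i+q_0\equiv i$ and $p_0+q_j\equiv j\pmod2$. Therefore either
$(p_i,q_j)\equiv(i,j)$ for all $i,j$, or $(p_i,q_j)\equiv(i+1,j+1)$ for all
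$i,j$.

In the first case, the shared views show that the east color of $t_{i,j}$ is the
west color of $t_{i+1,j}$, and that its north color is the south color of
$t_{i,j+1}$. So the tiles $t_{i,j}$ tile a square of side $M+1$. In the second
case the same holds with east and west exchanged and north and south exchanged,
and we place $t_{i,j}$ at $(-i,-j)$. Thus $\mathcal T$ tiles arbitrarily large
squares, and by K\"onig's lemma it tiles the plane.
\end{proof}

\end{document}
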